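\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Convergence Rate for Nested Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact mean squared error, $\sigma^2/N_0+\delta^2/N_1^2$ to leading order, that \citet{rainforth2018nesting} derived for inference in nested probabilistic programs. The proof uses no Taylor expansion. We clip the denominator and remove one sample from it, after which the bias constant follows from dominated convergence. We also show that the original statement omits tail conditions without which it is false, and we supply such conditions. They allow unbounded weights, zero weights, and unbounded test functions. Finally, we derive the rates for online nested Monte Carlo directly, by induction on the depth.
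\end{abstract}

\section{INTRODUCTION}

When one probabilistic program samples from the conditional distribution of another, the target density contains a normalizing constant that changes from call to call. Importance sampling then normalizes twice: over the $N_1$ samples within each inner call, and over the $N_0$ outer samples. \citet[Theorem 1]{rainforth2018nesting} gives the exact asymptotic mean squared error (MSE) of this \textbf{\emph{nested inference}} estimator.

The original proof expands the inner reciprocal to second order, computes a bias and a variance for both the outer numerator and the outer denominator, and combines them through a further expansion. The remainders are discarded without being bounded. They are not always negligible: under the printed hypotheses, the MSE can be infinite at every sample size.

We know of no later proof of the nested result. The closest work concerns a \emph{single} ratio of sample means. \citet[Theorem 2.1]{deligiannidis2024} and \citet[Theorem 1]{daudel2024} obtain its asymptotic bias, and the latter also its variance, when the weights have an inverse moment. \citet{shin2026} avoid that assumption for bounded weights and test functions. Such results do not give the nested theorem by themselves, because the inner limit must be integrated over the outer variables and the law of the outer summands changes with $N_1$. Outer averages of biased inner estimates were studied by \citet{andradottir2016}.

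Our proof replaces $1/s$, at both levels, by the bounded Lipschitz function
\[
\phi(s)=1/\max(s,1/2).
\]
At the inner level, deleting one weight from the argument of $\phi$ turns the rescaled bias into the expectation of a difference quotient. The Lipschitz property dominates this quotient by a multiple of the absolute value of the integrand defining $\delta$. At the outer level, centering the test function means that the denominator need only converge, so we never compute its bias, its variance, or its covariance with the numerator. One Chernoff bound shows that the clipping is harmless. Beyond this we use only textbook limit theorems.

The individual devices are known. Leaving out one summand is familiar from Stein's method and, as we recall, is also used in the single-level bias proof of \citet{deligiannidis2024}. Clipped denominators appear, for example, in \citet{aeckerle2026}. Bounding a weighted average by its largest term is used for ratio estimators by \citet{doukhan2009}, and our Chernoff bound is a variant of that of \citet{maurer2003}. Our contribution is to combine them into a short and complete proof of the nested theorem.

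We also give a self-contained treatment of the source's other two theorems, which concern \textbf{\emph{online nested Monte Carlo}} (ONMC). This part is not needed for the main result.

\section{BACKGROUND}

\subsection{NESTED QUERIES}

We follow the notation of \citet{rainforth2018nesting}. The outer query has variables $(x,y)$ and passes $y$ to the inner query, which returns $z$. Given nonnegative functions $\pi_i$ and $\psi$, the inner and outer targets are
\[
p_i(z|y)=\frac{\pi_i(y,z)}{\int\pi_i(y,z')\,dz'},\qquad
p_o(x,y,z)=\frac{\psi(x,y,z)\,p_i(z|y)}{Z},
\]
where both normalizing constants are positive and finite. We wish to estimate $\gamma_0=\E_{p_o}[g]$ for a $p_o$-integrable function $g$. The proposal $q(x,y)q(z|y)$ is assumed valid: it dominates $p_o$, and $q(z|y)$ dominates $p_i(z|y)$. Unmarked expectations are under the proposal. We write $\|\cdot\|$ for the $L^2$ norm and $\E[X;F]$ for $\E[X\ind_F]$.

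\subsection{THE ESTIMATOR}

Define
\[
w=\frac{p_i(z|y)}{q(z|y)},\qquad v=\E[w^2|x,y],\qquad
b=\frac{\psi(x,y,z)}{Z\,q(x,y)},\qquad a=b\,(g-\gamma_0).
\]
Then $\E[w|x,y]=1$ and $v\ge1$. Given $(x,y)$, draw $z_1,\dots,z_{N_1}$ independently from $q(z|y)$, and let a subscript $m$ denote evaluation at $(x,y,z_m)$. For a function $f$, put
\[
\mu_f=\E[wf|x,y],\qquad
\hat\mu_f=\frac{\sum_{m=1}^{N_1}w_mf_m}{\sum_{m=1}^{N_1}w_m},
\]
with $0/0=0$ throughout. Note that $\E[\mu_a]=0$ and $\E[\mu_b]=1$. Taking $N_0$ independent copies of this experiment, indexed by $n$, gives the nested inference estimator
\[
I_0=\frac{\sum_{n=1}^{N_0}\hat\mu_{bg,n}}{\sum_{n=1}^{N_0}\hat\mu_{b,n}}.
\]
The unknown normalizing constants cancel, so this is exactly the estimator of \citet[Theorem 1]{rainforth2018nesting}.

\section{NESTED INFERENCE}

\subsection{MOTIVATING EXAMPLES}
\label{sec:examples}

The original statement asks only for an integrable $g$ and a valid proposal. The following examples show that this is insufficient, even when all its constants are finite. None has an $x$ variable. They use the fact that, for independent $U_1,\dots,U_k$ uniform on $(0,1)$,
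\begin{equation}
\label{eq:inf}
\E\Big[1\Big/\sum\nolimits_{j=1}^k e^{-1/U_j}\Big]\ge\sup_{0<t<1}t^ke^{1/t}/k=\infty,
\end{equation}
as is seen by restricting to the event that every $U_j<t$.

\paragraph{Example 1: a small inner denominator.}
Let $q$ be uniform on $(0,1)^2$, and take $\pi_i=e^{-1/z}$, $\psi=e^{1/z}$, and $g=\ind\{z>1/2\}$. Then $p_o=q$ and $\gamma_0=1/2$, while $w$, $wa$, and $wb$ are bounded. Up to a common constant,
\[
\hat\mu_{bg}=\frac{\#\{m:z_m>1/2\}}{\sum_me^{-1/z_m}}\le e^2,\qquad
\hat\mu_b=\frac{N_1}{\sum_me^{-1/z_m}}.
\]
By \eqref{eq:inf} and the strong law, $I_0\to0$ almost surely as $N_0\to\infty$ for each fixed $N_1$. Since $I_0\in[0,1]$, the MSE tends to $1/4$ if $N_1\to\infty$ and $N_0$ grows fast enough.

\paragraph{Example 2: a small outer denominator.}
With the same $q$, take $\pi_i=1$, $\psi=e^{-1/y}$, and $g=e^{1/y}$. Now $w=1$, and $a$ and $b$ are bounded. However, $I_0=N_0/\sum_ne^{-1/y_n}$ has infinite mean for all $N_0$ and $N_1$.

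\paragraph{Example 3: a very large inner budget.}
Let $q(y)$ be uniform on $(0,1)$, let $q(z|y)=\pi_i=e^{-z}$ for $z>0$, and take $\psi=\ind\{z>e^{1/y}\}$ and $g=z$. Here $w=1$, $b$ is bounded, and $g$ has all moments under $q$. Fix $N_0$. Almost surely, for all large $N_1$, some sample has positive weight, and then $I_0\ge\min_ne^{1/y_n}$. By \eqref{eq:inf} and Fatou's lemma, the MSE diverges as $N_1\to\infty$. It therefore also diverges along some sequence with $N_0,N_1\to\infty$.

\subsection{CONVERGENCE RATE}

We take limits along any sequence with $N_0,N_1\to\infty$, under the following conditions.
\begin{itemize}
\item[(A1)] \emph{Finite constants.} $\E[w^2a^2]<\infty$ and $\E[w(w+v)|a|]<\infty$.
\item[(A2)] \emph{Inner tails.} $\E[v(a^2+b)]<\infty$, and $\E[v\kappa+v^2(|a|-\kappa)_+]<\infty$ for some function $\kappa(x,y)\ge0$.\footnote{We take $0\cdot\infty=0$. On $\{v=\infty\}$, (A2) forces $a=b=0$ almost surely. Such $(x,y)$ contribute nothing and are ignored in the inner estimates below.}
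\item[(A3)] \emph{Outer tails.} $\E[\max_{m\le N_1}g_m^2]\le e^{o(N_0)}$.
\end{itemize}
Condition (A1) is implicit in the original proof, since it follows from the finiteness of the variances and integrals used there. The other two are additions, and neither can be deleted: Example 1 violates only (A2), while Examples 2 and 3 violate only (A3). We do not claim that they are the weakest possible. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}
\label{the:main}
Assume (A1)--(A3), and let $\sigma^2=\E[\mu_a^2]$ and $\delta=\E[w(v-w)a]$. Then
\[
\E\left[(I_0-\gamma_0)^2\right]=\frac{\sigma^2}{N_0}+\frac{\delta^2}{N_1^2}
+o\left(\frac1{N_0}+\frac1{N_1^2}\right).
\]
\end{theorem}

These are the constants of \citet{rainforth2018nesting}. The $\sigma^2$ given there is the expansion of $\var[\mu_{bg}-\gamma_0\mu_b]$ into two variances and a covariance. The $\delta$ given there is $(\delta_g-\gamma_0\delta_z)/Z$, where $\delta_z=Z\,\E[w(v-w)b]$ and $\delta_g=Z\,\E[w(v-w)bg]$.\footnote{The source obtains $\delta_g$ from $\delta_z$ by substituting $\psi g$ for $\psi$. Its displayed formula omits the factor $g$ from the last integral, which we have restored.}

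\subsection{CHECKING THE CONDITIONS}

If $g$ and $b$ are bounded, all three conditions follow from $\E[w^2]<\infty$, with no restriction on the relative growth of $N_0$ and $N_1$: take $\kappa=\sup|a|$. This covers the poker model of the source. For unbounded $g$, (A3) holds whenever $\E[g^2]<\infty$ and $\log N_1=o(N_0)$, and hence for the recommended allocation $N_1\propto\sqrt{N_0}$. Example 3 shows that some restriction on growth is unavoidable.

The conditions also cover the source's running example, with the prior as proposal. There $y\sim\mathrm{Beta}(2,3)$, $z|y\sim\Gamma(y,1)$, $b=1$, and $g=yz$, and the inner likelihood is $\mathcal N(d;y,z^2)$. For a datum $d\notin[0,1]$ this likelihood is bounded. Integrating over $z\in[1,2]$ shows that the inner normalizing constant is at least a positive multiple of $y$, so $w,v\le C/y$ for a constant $C$. As $|a|\le\gamma_0+yz$, and $\E[1/y]$, $\E[z/y]$, and $\E[z^2]$ are finite, (A1) and (A2) hold with $\kappa=\gamma_0$, and $\E[g^2]<\infty$.

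\section{ONLINE NESTED MONTE CARLO}

We now turn to general nested expectations of depth $D\ge1$. Let $\E_k$ denote expectation given $y^{(0:k-1)}$, with $\E_0=\E$, and set
\[
\gamma_k=\E_k\big[f_k(y^{(0:k)},\gamma_{k+1})\big],\qquad
\varsigma_k=\big\|f_k(y^{(0:k)},\gamma_{k+1})-\gamma_k\big\|,
\]
where $f_D$ has no second argument. The nested Monte Carlo (NMC) estimate $I_k$ averages $N_k$ copies of $f_k(y^{(0:k)},I_{k+1})$ that are independent given $y^{(0:k-1)}$. The ONMC estimate $J_0$ averages $N_0$ independent terms $f_0(y^{(0)},I_1)$, the $n$th of which uses the inner budgets $N_k=\tau_k(n)$.

The source deduces its ONMC results from \citet[Theorem 3]{rainforth2018nmc}. We keep the assumptions of that theorem but do not invoke it. Thus each $\varsigma_k$ is finite and, for $k<D$, the first and second derivatives of $f_k$ in its second argument are bounded in magnitude by $K_k$ and $C_k$. Put
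\[
\beta=\frac12\sum_{k=0}^{D-1}\Big(\prod_{d<k}K_d\Big)C_k\varsigma_{k+1}^2,\qquad
m_n=\min_k\tau_k(n),\qquad h=\frac1{N_0}\sum_{n=1}^{N_0}\frac1{m_n}.
\]

\begin{theorem}
\label{the:online}
If $m_n\to\infty$, then $N_0\var[J_0]\to\varsigma_0^2$ and
\[
\E\left[(J_0-\gamma_0)^2\right]\le\frac{\varsigma_0^2}{N_0}+\beta^2h^2+o\left(\frac1{N_0}+h^2\right)\to0.
\]
\end{theorem}

This contains Theorem 2 of \citet{rainforth2018nesting}, without its logarithmic growth requirement. It also gives Theorem 3 of that paper. Indeed, if $m_n\ge An^\alpha$ for large $n$, then $h\le(AN_0)^{-1}\sum_{n\le N_0}n^{-\alpha}+O(1/N_0)$, and the sum is asymptotic to $N_0^{1-\alpha}/(1-\alpha)$, $\log N_0$, or $\zeta(\alpha)$ according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. For $\alpha<1$ we recover the source's comparison with NMC as follows.

\begin{corollary}
\label{cor:compare}
Let $\tau_k(n)\sim An^\alpha$ for all $k$, with $0<\alpha<1$, and suppose $\varsigma_0>0$. Let $I_0$ be the NMC estimator with $M_0$ outer samples and inner budgets $\tau_k(M_0)$, where $M_0$ is chosen to match the cost of $J_0$. Put $c=(1+\alpha D)^{-1/(1+\alpha D)}<1$. Then $\var[J_0]/\var[I_0]\to c$. If the absolute NMC bias is asymptotic to $\lambda M_0^{-\alpha}$ for some $\lambda>0$, the ratio of the absolute biases is at most $c^\alpha/(1-\alpha)+o(1)$. For $\alpha=1/2$, this constant is below $2$.
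\end{corollary}

\section{CONCLUSIONS}

The exact rate for nested inference follows from clipping the denominator and leaving one sample out of it. This replaces the expansions of the original proof by a dominated convergence argument. It also isolates the reason the original statement can fail, namely the rare events on which a denominator is small. Conditions (A2) and (A3) are used only to control those events.

\appendix

\section{PROOFS}
\label{sec:proofs}

We use three standard facts about uniform integrability (u.i.).
\begin{itemize}
\item[(U1)] Averages of identically distributed integrable variables are u.i.
\item[(U2)] If $T_k$ averages the first $k$ terms of a centered, square-integrable i.i.d.\ sequence, then $kT_k^2$ is u.i. Indeed, by the central limit theorem it converges in law to a variable with the same mean, and for nonnegative variables this implies u.i.\ \citep[Theorem 3.6]{billingsley1999}. The same argument applies if the terms are i.i.d.\ and centered conditionally on a $\sigma$-field.
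\item[(U3)] If $X_k^2$ is u.i., and $Y_k$ is uniformly bounded and tends to $0$ in probability, then $\|X_kY_k\|\to0$.
\end{itemize}

\subsection{NESTED INFERENCE}

The function $\phi(s)=1/\max(s,1/2)$ takes values in $(0,2]$ and is $4$-Lipschitz. Since $s\phi(s)=\min(2s,1)$, for all $s\ge0$ and real $R$ we have
\begin{equation}
\label{eq:clip}
|R-sR\,\phi(s)|\le|R|\,\ind\{s<1/2\}.
\end{equation}

\begin{lemma}
\label{lem:tail}
Let $(W_j,H_j)_{j\le k}$ be i.i.d.\ pairs of nonnegative variables with $\E[W_1]\ge3/4$ and $\E[W_1^2]\le V$, where $V\ge1$. Then
\[
\E\Big[H_1;\ \tfrac1k\textstyle\sum_jW_j<\tfrac12\Big]\le2e^{-k/(32V)}\,\E[H_1].
\]
\end{lemma}
\begin{proof}
Let $\theta=1/(4V)$. From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get $\E[e^{-\theta W_1}]\le e^{-5\theta/8}$. The indicator of the event is at most $\exp(\theta k/2-\theta\sum_{j\ge2}W_j)$. This is independent of $H_1$ and has mean at most $e^{\theta(5-k)/8}\le2e^{-k/(32V)}$.
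\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Write $N=N_0$ and $M=N_1$. In the first two steps we consider one inner call, realized for all $M$ on a single sequence $z_1,z_2,\dots$. Let $S=\frac1M\sum_{m\le M}w_m$. Given $(x,y)$, Lemma~\ref{lem:tail} applies to the event $\{S<1/2\}$ with the factor $\varepsilon_M=2e^{-M/(32v)}$. For an absolute constant $C$,
\begin{equation}
\label{eq:eps}
M^j\varepsilon_M\to0\quad\text{and}\quad M^j\varepsilon_M\le Cv^j\qquad(j=1,2).
\end{equation}

\medskip\noindent
\emph{Step 1: $\hat\mu_a\to\mu_a$ in $L^2$ and $\hat\mu_b\to\mu_b$ in $L^1$.}
Let $(f,p)$ be $(a,2)$ or $(b,1)$. The strong law, applied given $(x,y)$, yields $\hat\mu_f\to\mu_f$ almost surely. It remains to show that $|\hat\mu_f|^p$ is u.i. Using Jensen's inequality when $S\ge1/2$, and $|\hat\mu_f|\le\max_m|f_m|$ otherwise,
\[
|\hat\mu_f|^p\le\frac{2^p}{M}\sum_m|w_mf_m|^p+\ind\{S<1/2\}\sum_m|f_m|^p.
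\]
The first term is u.i.\ by (U1), (A1), and $\E[wb]=1$. The second has mean at most $\E[M\varepsilon_M|f|^p]$, which is finite and tends to $0$ by \eqref{eq:eps}, (A2), and dominated convergence.

\medskip\noindent
\emph{Step 2: $M\,\E[\hat\mu_a]\to\delta$.}
Let $t_m=w_m(a_m-\mu_a)$ and $T=\frac1M\sum_mt_m=S(\hat\mu_a-\mu_a)$. Given $(x,y)$, the variable $t_1$ is centered and independent of $S'=S-w_1/M$, so $\E[t_1\phi(S')]=0$. Hence, by symmetry,
\begin{equation}
\label{eq:loo}
M\,\E[T\phi(S)]=M\,\E[t_1\phi(S)]=\E\big[t_1\,M\{\phi(S)-\phi(S')\}\big].
\end{equation}
Almost surely $S,S'\to1$, so $M\{\phi(S)-\phi(S')\}$ eventually equals $-w_1/(SS')$ and tends to $-w_1$. Its absolute value is at most $4w_1$, and $\E[w_1|t_1|]\le\E[w(w+v)|a|]<\infty$. By dominated convergence, \eqref{eq:loo} tends to
\[
-\E[w_1t_1]=\E[v\mu_a]-\E[w^2a]=\delta.
\]
To remove the clipping, note that $\E[\mu_a]=0$ and $|\hat\mu_a|\le\kappa+\sum_m(|a_m|-\kappa)_+$. Thus \eqref{eq:clip} and Lemma~\ref{lem:tail} give
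\begin{align*}
M\,\big|\E[\hat\mu_a]-\E[T\phi(S)]\big|
&\le M\,\E\big[|\hat\mu_a-\mu_a|;\ S<1/2\big]\\
&\le\E\big[M\varepsilon_M(|\mu_a|+\kappa)+M^2\varepsilon_M(|a|-\kappa)_+\big].
\end{align*}
This tends to $0$ by dominated convergence, using \eqref{eq:eps}, (A2), and $\E[v|\mu_a|]\le\E[vw|a|]<\infty$.

\medskip\noindent
\emph{Step 3: the outer ratio.}
Let $r^2=1/N+1/M^2$ and
\[
R=I_0-\gamma_0,\qquad
A=\frac1N\sum_n\hat\mu_{a,n},\qquad
B=\frac1N\sum_n\hat\mu_{b,n},\qquad
L=\frac1N\sum_n\mu_{a,n}+\frac\delta M.
\]
Since $\|L\|^2=\sigma^2/N+\delta^2/M^2$ exactly, it suffices to prove $\|R-L\|=o(r)$. We have $BR=A$, including when $B=0$. So \eqref{eq:clip} gives
\[
|R-L|\le2|A-L|+|L|\,|\phi(B)-1|+|R|\,\ind\{B<1/2\},
\]
and we show that each term has norm $o(r)$.

For the first, independence and Steps 1 and 2 give
\[
\|A-L\|^2=\var[\hat\mu_a-\mu_a]/N+(\E[\hat\mu_a]-\delta/M)^2=o(r^2).
\]

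For the second, $(L/r)^2$ is u.i.\ by (U2), while $B\to1$ in $L^1$ by Step 1 and the law of large numbers for the $\mu_{b,n}$. Now apply (U3).

For the third, choose $\ell\ge1$ with $\E[\min(\mu_b,\ell)]>3/4$. By Step 1, $W_n=\min(\hat\mu_{b,n},\ell)$ has mean at least $3/4$ for large $M$. The estimate $I_0$ is either $0$ or a weighted average of the sampled values $g_{n,m}$ of $g$. Hence $R^2\le\sum_nH_n$, where $H_n=2\gamma_0^2+2\max_mg_{n,m}^2$. As $B\ge\frac1N\sum_nW_n$, Lemma~\ref{lem:tail} and (A3) give
\[
\E[R^2;\ B<1/2]\le2Ne^{-N/(32\ell^2)}\,\E[H_1]=o(1/N).\qedhere
\]
\end{proof}

\subsection{ONLINE NESTED MONTE CARLO}

\begin{proof}[Proof of Theorem~\ref{the:online}]
First consider one outer sample, along any sequence of inner budgets with $m=\min_{k\ge1}N_k\to\infty$. For $k\ge1$, let $e_k=I_k-\gamma_k$. Let $T_k$ be the same error with every $I_{k+1}$ replaced by its exact value $\gamma_{k+1}$, so that $T_D=e_D$, $\E_k[T_k]=0$, and $\|T_k\|^2=\varsigma_k^2/N_k$. For $0\le k<D$, write
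\[
\Delta_k=f_k(y^{(0:k)},I_{k+1})-f_k(y^{(0:k)},\gamma_{k+1})=f_k'\,e_{k+1}+\rho_k,
\]
where $f_k'$ is the derivative at $\gamma_{k+1}$, a function of $y^{(0:k)}$. The derivative bounds give
\[
|\Delta_k|\le K_k|e_{k+1}|,\qquad
|\rho_k|\le|e_{k+1}|\min(C_k|e_{k+1}|/2,\,2K_k).
\]
In particular, by downward induction, all these variables are in $L^2$ for any budgets.

We claim that $\|e_k-T_k\|=o(m^{-1/2})$ for $1\le k\le D$. This is trivial for $k=D$. If it holds for $k+1$, then $me_{k+1}^2$ is u.i.\ by (U2), and so $\|\rho_k\|=o(m^{-1/2})$ by (U3). Now $e_k-T_k$ averages $N_k$ conditionally independent copies of $\Delta_k$, and $\E_k[f_k'T_{k+1}]=0$. Therefore
\begin{align*}
\|e_k-T_k\|&\le\|\E_k[\Delta_k]\|+\|\Delta_k\|/\sqrt m\\
&\le K_k\|e_{k+1}-T_{k+1}\|+\|\rho_k\|+K_k\|e_{k+1}\|/\sqrt m=o(m^{-1/2}).
\end{align*}
This proves the claim, and hence $\|e_k\|^2\le(\varsigma_k^2+o(1))/m$.

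Let $u_k=\E\,|\E_k[\Delta_k]|$ for $k<D$, and $u_D=0$. For $k\ge1$ we also have $u_k=\E\,|\E_k[e_k]|$, so
\[
u_k\le K_ku_{k+1}+C_k\|e_{k+1}\|^2/2\qquad(0\le k<D).
\]
Unrolling this gives $u_0\le(\beta+o(1))/m$.

The $n$th term of $J_0$ thus has absolute bias at most $(\beta+o(1))/m_n$. Its variance tends to $\varsigma_0^2$ because $\|\Delta_0\|\to0$. Averaging these independent terms gives
\[
N_0\var[J_0]\to\varsigma_0^2,\qquad
|\E[J_0]-\gamma_0|\le(\beta+o(1))h+O(1/N_0).
\]
Finally $h\to0$, as it is the Ces\`aro mean of a null sequence. Adding the variance and the squared bias gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Counting innermost samples, the costs of $J_0$ and $I_0$ are asymptotic to $A^DN_0^{1+\alpha D}/(1+\alpha D)$ and $A^DM_0^{1+\alpha D}$. Hence $M_0\sim cN_0$. By the preceding proof, the variances are asymptotic to $\varsigma_0^2/N_0$ and $\varsigma_0^2/M_0$, which gives the first claim. The $n$th term of $J_0$ has the same bias as the NMC estimator with $n$ outer samples. Averaging gives $|\E[J_0]-\gamma_0|\le(\lambda+o(1))N_0^{-\alpha}/(1-\alpha)$, and dividing by $\lambda(cN_0)^{-\alpha}$ gives the second claim.
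\end{proof}

\end{document}
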